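# Deep Transformation Models with Scheduled Visits: Hölder Risk Bounds and an Unavoidable Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially linear transformation models let a neural network absorb nuisance covariates in the regression of interval-censored failure times. For these models, Yuan et al. (2025) state the rate $\alpha_n\log^2n$ plus a spline term, where $\alpha_n=n^{-s/(2s+1)}$ is the regression rate of the nuisance class. We ask how far this can be improved when entry age is a nuisance covariate and visits follow entry at fixed offsets. We assume that the baseline is Hölder of integer order $m\ge2$, that the nuisance class contains the small $m$-Hölder functions of entry age, and that $1/2<s\le m$.

For every schedule with at least three visits, the minimax $L_2$ risk for the baseline is given, within a factor $(\log\log n)^2$, by an explicit program with an $\ell_1$ constraint. Linear estimators cannot beat the corresponding $\ell_2$ program. With four visits, no estimator converges faster than $n^{-m/(2m+1)}(\log n)^{(2m-1)/(4m+2)}$. A nonlinear multiscale estimator attains this rate for badly approximable schedules and, at each $n$, for all schedules outside a set of arbitrarily small measure. Linear estimators are strictly slower. For these schedules and $s=m$, the exponent 2 of the logarithm can therefore be lowered to $(2m-1)/(4m+2)$ and no further.

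## 1 Introduction

Deep neural networks have renewed interest in partially linear survival models, because they attain the regression rate of composite function classes up to logarithmic factors (Schmidt-Hieber, 2020). For example, Zhong et al. (2022) studied the proportional hazards model under right censoring. Wu et al. (2024) and Du et al. (2024) treated current status and interval-censored data, respectively. Yuan et al. (2025) extended the approach to transformation models, and their Theorem 2 bounds the error of a sieve estimator by $\alpha_n\log^2n$ plus a spline term. It is natural to suspect that the logarithm comes only from the network.

Under interval censoring, however, the answer also depends on the visits. Consider a cohort analyzed on the age scale, with entry age among the nuisance covariates and examinations at fixed offsets from entry. Theorems 1 and 2 of Yuan et al. (2025) do not exclude this design. The nuisance function can then absorb functions of entry age, so the baseline is seen through its differences between visit ages. Commensurate offsets leave periodic components unidentified, much as in age–period–cohort analysis (Holford, 2006). Incommensurate offsets lead to an inverse problem with small divisors.

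The closest earlier work concerns boxcar deconvolution. Johnstone and Raimondo (2004) used Diophantine approximation to find minimax rates over ellipsoids and hyperrectangles for one channel. De Canditiis and Pensky (2006) and Pensky and Sapatinas (2011) obtained upper bounds over Besov balls for several channels with badly approximable widths. On ellipsoids and hyperrectangles, linear estimators are minimax up to a constant (Donoho et al., 1990). Yuan et al. (2025) instead impose a Hölder condition on the baseline. In familiar problems this distinction does not affect the $L_2$ rate.

The present study shows that it does here. We group frequencies by the size of their small divisor and prove that a sup-norm bound acts, for estimation, as an $\ell_1$ bound across the groups. This gives nearly matching risk bounds for every schedule and an exact rate for typical four-visit schedules. To our knowledge, both the rate and the estimator attaining it are new. The estimator uses the well-observed frequencies of a bounded function to predict its poorly observed ones.

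Three older ideas guided the argument. Sidon's theorem turns a sup-norm bound into an $\ell_1$ bound for lacunary series (Zygmund, 2002). A planar Gaussian free field between two walls has variance of the order of their distance (Bricmont et al., 1986). Dekking and Host (1991) controlled the fluctuations of a branching maximum by the growth of its mean. Our proofs do not invoke these three results.

## 2 Methods

### 2.1 Model, Visit Schedule and Likelihood

Let $T$ be the age at failure, $X\in\mathbb R^p$ the covariates of interest and $W\in[0,1]^d$ the nuisance covariates. The conditional cumulative hazard is
$$
\Lambda(t\mid X,W)=G[\Lambda(t)\exp\{\beta^\top X+\phi(W)\}],\qquad E\phi(W)=0, \tag{1}
$$
with $G$ known. Write $\theta=(\beta,\Lambda,\phi)$, $H=\log\Lambda$ and $F(x)=1-\exp\{-G(e^x)\}$.

The entry age is $A=a+\ell W_1$, where $a,\ell>0$. Visits occur at ages $A+\Delta_i$ for a known schedule
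$$0=\Delta_1<\Delta_2=1<\dots<\Delta_J,\qquad J\ge3.$$
Thus the first gap is the unit of time, and all visits lie in $[a,b]$ with $b=a+\ell+\Delta_J$.

For $n$ independent subjects we observe the covariates and the interval $(L,R]$ that brackets $T$. Given $W$, this interval is equivalent to the indicators $Y_i=1(T\le A+\Delta_i)$, and
$$
E(Y_i\mid X,W)=F(\eta_i),\qquad \eta_i=H(A+\Delta_i)+\beta^\top X+\phi(W).
$$
A subject contributes one of the cell probabilities $F(\eta_1)$, $F(\eta_{i+1})-F(\eta_i)$ or $1-F(\eta_J)$ to the likelihood.

### 2.2 Noise Levels of a Schedule

For a function $h$ of period one, define $\theta_h$ by
$$
\beta=0,\qquad \Lambda(t)=t\exp\{h(t)-Eh(A)\}\ \text{ on }[a,b],\qquad \phi(W)=Eh(A)-h(A). \tag{2}
$$
In particular, $\theta_0$ corresponds to $h=0$. Under $\theta_h$,
$$\eta_i=\log(A+\Delta_i)+h(A+\Delta_i)-h(A).$$
The frequency $k$ of $h$ is therefore damped by a factor of order
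$$
\lambda_k=\max_i\operatorname{dist}(k\Delta_i,\mathbb Z).
$$
For integers $K,j\ge1$, put
$$
N_j(K)=\#\{1\le k\le K:\lambda_k\le2^{-j}\},\qquad \sigma_j(K)=2^j\{N_j(K)/n\}^{1/2}.
$$
We call $j$ a level, and $\sigma_j(K)$ measures the noise at that level. Our results involve two programs:
$$
r_n^2=\sup_K\,\sup\Big\{\sum_ja_j^2:\ 0\le a_j\le\sigma_j(K),\ \sum_ja_j\le K^{-m}\Big\}, \tag{3}
$$
$$
\bar r_n^2=\sup_K\,\min\Big\{\sum_j\sigma_j^2(K),\ K^{-2m}\Big\}. \tag{4}
$$
Program (4) results from (3) when the $\ell_1$ constraint is replaced by an $\ell_2$ constraint. Since $N_1(K)=K$, we have $\bar r_n\ge r_n\gtrsim n^{-m/(2m+1)}$.

### 2.3 Parameter Estimation

A pilot fit and a first-order correction give nearly unbiased, nearly Gaussian observations of the differences of $H$. These determine $H$ stably apart from a periodic component, which we split into dyadic frequency blocks.

Within a block, we process the levels in increasing order of $j$. If a function oscillates strongly at one level, its local average must stay away from its upper bound. We therefore add an estimate of the local oscillation to the function and average before passing to the next level. This raises the mean while essentially preserving an exponential moment. Consequently, the total truncated oscillation of the modified functions is controlled by the sup-norm itself rather than by its square. Thresholding recovers these oscillations, and the known corrections are then subtracted. Section S.1 gives the details.

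## 3 Asymptotic Properties

Fix an integer $m\ge2$ and a constant $S>\max(1,1/a,a+2\ell)$. For a function $g$ with Lipschitz $(m-1)$th derivative, let $\|g\|_{C^m}=\max_{0\le i\le m}\|g^{(i)}\|_\infty$. We use the following conditions.

**(A1)** $G(0)=0$, and $G$ is increasing and twice continuously differentiable on $(0,\infty)$ with $G'>0$. Successive offsets differ by at least $1/S$, and $\ell\ge2\Delta_J$.

**(A2)** $\|X\|\le S$, the density of $W_1$ lies in $[1/S,S]$, and the eigenvalues of $\Sigma=E\operatorname{cov}(X\mid W)$ are at least $1/S$.

**(A3)** The parameter space $\Theta$ consists of all $\theta$ with $\|\beta\|\le S$, $\phi\in\Phi$ and $E\phi(W)=0$, and with $\|\Lambda\|_{C^m}\le S$, $\Lambda\ge1/S$ and $\Lambda'\ge1/S$ on $[a,b]$.

**(A4)** The known class $\Phi$ is uniformly bounded and has sup-norm $\epsilon$-entropy $O(\epsilon^{-1/s})$, where $1/2<s\le m$. It contains $w\mapsto g(w_1)$ whenever $\|g\|_{C^m}$ is sufficiently small. Put $\alpha_n=n^{-s/(2s+1)}$.

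Condition (A1) covers the logarithmic transformation family, including proportional hazards and proportional odds. Condition (A3) is a uniform version of the smoothness assumption of Yuan et al. (2025), whose index $\xi$ equals $m-1$.

Their composite classes satisfy the entropy bound in (A4), with $s$ the smallest ratio of effective smoothness to intrinsic dimension. This follows by covering each layer (van der Vaart and Wellner, 1996, Theorem 2.7.1; Schmidt-Hieber, 2020, Lemma 3). They satisfy the inclusion in (A4) if the radius is large and some layer has smoothness at most $m$: place $g$ in that layer and coordinate maps in the others. The restriction $s>1/2$ is the condition $\sqrt n\alpha_n^2\to0$ used in their proof of asymptotic normality. An example with $s=m$ is the class of $md$-smooth functions of $d$ univariate $m$-smooth features, which includes additive models.

Errors for $\Lambda$ are measured in $L_2[a,b]$, and errors for $\phi$ in $L_2$ under the law of $W$. Let
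$$\mathcal R_n(\Lambda)=\inf_{\hat\Lambda}\sup_\Theta\big(E\|\hat\Lambda-\Lambda\|_2^2\big)^{1/2}.$$
Define $\mathcal R_n(\phi)$ in the same way, and $\mathcal R_n(\theta)$ using the squared distance $\|\hat\beta-\beta\|^2+\|\hat\Lambda-\Lambda\|_2^2+\|\hat\phi-\phi\|_2^2$ of Yuan et al. (2025). All statements concern sufficiently large $n$. The constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$, $\theta$ or the arithmetic of the schedule.

**Theorem 1.** *Under (A1)–(A4), $\min\{\mathcal R_n(\Lambda),\mathcal R_n(\phi)\}\gtrsim r_n$. This holds even if $\beta=0$ and the covariate law are known.*

**Theorem 2.** *Under (A1)–(A4), there is an estimator, not using the covariate law, such that uniformly over $\Theta$,*
$$
E\|\hat\beta-\beta\|^2\lesssim n^{-1},\qquad E\|\hat\Lambda-\Lambda\|_2^2\lesssim r_n^2(\log\log n)^4,\qquad E\|\hat\phi-\phi\|_2^2\lesssim\alpha_n^2+r_n^2(\log\log n)^4 .
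$$

Call an estimator of $H$ *linear* if it is a sum of $n$ functions, each depending on the interval of one subject and arbitrarily on all covariates. An example is one Fisher scoring step from $\theta_0$, for any fixed linear sieve for $(\beta,H,\phi)$ and any fixed quadratic penalty.

**Theorem 3.** *Under (A1)–(A4), every linear estimator satisfies $\sup E\|\hat H-H\|_2^2\gtrsim\bar r_n^2$, even if the supremum is restricted to those $\theta_h\in\Theta$ with $\|h\|_\infty\le\bar r_n$.*

The proofs are in Section S.2. If all offsets are rational, then $\lambda_k=0$ for some $k$, and $\theta_h$ with $h(t)=c\cos2\pi kt$ has the same law as $\theta_0$. The consistency theorem of Yuan et al. (2025) therefore needs a condition on the visits.

## 4 Application to Four-Visit Schedules

With four visits, programs (3) and (4) typically have different orders, and the iterated logarithm in Theorem 2 can be removed. Put
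$$
K_n=\big\lceil(n/\log^2n)^{1/(2m+1)}\big\rceil,\qquad \rho_n=n^{-m/(2m+1)}(\log n)^{(2m-1)/(4m+2)}.
$$
For $\tau>0$, consider the condition
$$
\lambda_k\ge\tau K_n^{1/2}/\max(k,K_n)\qquad\text{for all }k\ge1. \tag{5}
$$

**Theorem 4.** *Suppose that (A1)–(A4) hold and $J=4$.*

*(i) For every schedule, $\min\{\mathcal R_n(\Lambda),\mathcal R_n(\phi)\}\gtrsim\rho_n$ and $\bar r_n\gtrsim\rho_n(\log n)^{1/(4m+2)}$.*

*(ii) For every schedule satisfying (5), $\mathcal R_n(\Lambda)\asymp\rho_n$. If also $s=m$, then*
$$\mathcal R_n(\phi)\asymp\mathcal R_n(\theta)\asymp\alpha_n(\log n)^{(2m-1)/(4m+2)}.$$
*The constants in (ii) may depend on $\tau$.*

Condition (5) is typical. If $(\Delta_3,\Delta_4)$ is uniform modulo one, then $P(\lambda_k<x)\le4x^2$. Summing over $k$ shows that, at each $n$, (5) fails with probability at most $8\tau^2$.

Condition (5) holds for all $n$ at once, with some $\tau>0$, if the pair is badly approximable, that is, if $\inf_kk^{1/2}\lambda_k>0$. By Perron's theorem this is so when $1,\Delta_3,\Delta_4$ form a basis of a real cubic field (Schmidt, 1980, Chapter II).

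For example, take the schedule $(0,1,2^{1/3},2^{2/3})$ and $s=m=2$. The leading term in the bound of Yuan et al. (2025) is $n^{-2/5}\log^2n$. Linear estimators cannot beat $n^{-2/5}(\log n)^{2/5}$. The minimax rate is $n^{-2/5}(\log n)^{3/10}$.

## 5 Discussion and Concluding Remarks

In the design studied here, part of the logarithmic loss in deep interval-censored regression belongs to the data. Its exact size at four visits depends on the Hölder form of the smoothness assumption, and linear methods cannot attain it. The coefficient $\beta$ remains root-$n$ estimable for every schedule under our conditions.

Several limitations remain. We assume that visits occur exactly on schedule, so independently timed visits are not covered. Our estimator uses the known smoothness and a pilot fit over a finite net, which is not computationally practical. We have not determined the rate of the neural sieve estimator itself, nor the efficiency bound for $\beta$. Finally, we do not know whether the factor $(\log\log n)^2$ can be removed for all schedules.

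# Supplementary Materials

Let $\mathcal V_K$ be the de la Vallée Poussin operator on functions of period one, with Fourier multiplier $\min\{1,(2-2|k|/K)_+\}$. It preserves frequencies $|k|\le K/2$ and removes frequencies $|k|\ge K$. Its norm is at most 3 on $L_\infty$ and at most 1 on $L_2$. The inequalities of Jackson and Bernstein (Zygmund, 2002) give, for $K\ge1$,
$$
\|g-\mathcal V_Kg\|_\infty\le CK^{-m}\|g\|_{C^m},\qquad \|\mathcal V_Kg\|_{C^m}\le CK^m\|g\|_\infty. \tag{S1}
$$

## Section S.1: Estimation Procedure

In this section and in Lemmas 1–3, ages are measured from $a$, so that $A\in[0,\ell]$. Split the sample into $J+2$ parts of nearly equal size. The procedure uses auxiliary randomization, which can be averaged out without increasing the mean squared error.

**Step 1: Pilot fit.** Take a sup-norm $\alpha_n$-net of the triples $(\beta,H,\phi)$ allowed by (A3), ignoring the centering of $\phi$. Since $s\le m$, it can be chosen within this set with log-cardinality $O(n\alpha_n^2)$. On part 1, minimize the empirical mean of $\sum_i\{Y_i-F(\eta_i)\}^2$ over the net. Denote the result by $(\tilde\beta,\tilde H,\tilde\phi)$, with indices $\tilde\eta_i$. Put
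$$
u=H-\tilde H,\qquad \delta_i(t)=u(t+\Delta_i)-u(t),\qquad \varepsilon_i=\{Y_i-F(\tilde\eta_i)\}/F'(\tilde\eta_i).
$$
Let $B_0$ be a known bound on all $|\varepsilon_i-\varepsilon_1|$.

**Step 2: Differences.** Divide $[0,\ell]$ into $Q=\lceil n^{3/4}\rceil$ equal bins. For $i=2,\dots,J$, retain the first $n_0=\lfloor cn/Q\rfloor$ subjects of part $i$ in each bin, with $c$ small. If some bin has fewer, stop and report the pilot.

For each retained subject, draw a sign $\mathsf s$ with mean $(\varepsilon_i-\varepsilon_1)/B_0$ and an independent standard normal variable $\mathsf g$. Let $Z_i$ be the step function formed by the bin averages of $B_0(\pi/2)^{1/2}|\mathsf g|\,\mathsf s$. Let $\hat\delta_i$ be its projection on piecewise polynomials of degree less than $m$, over equal cells whose number is a power of two of order $n^{1/(2m+1)}$.

**Step 3: Periodic component.** Fix a smooth function $\chi$ supported in $[0,2]$ with $\sum_{z\in\mathbb Z}\chi(t+z)=1$. Write
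$$\sum_z\chi(t+z)u(t+z)=c_0+h(t),$$
where $h$ has period one and mean zero. Then $\|h\|_{C^m}\le C$.

Each difference $u(t)-u(t+z)$ is a telescoping sum of values of $\pm\delta_2$. Hence $u=c_0+h+\mathcal A\delta_2$ on $[0,\ell]$, where $\mathcal A$ is a known finite sum of translations multiplied by bounded functions. Since $1+\Delta_i\le\ell$,
$$
h(t+\Delta_i)-h(t)=\delta_i(t)-\mathcal A\delta_2(t+\Delta_i)+\mathcal A\delta_2(t),\qquad 0\le t\le1. \tag{S2}
$$

Suppose that $\lambda_1,\dots,\lambda_K>0$. For each $1\le k\le K$, choose an $i$ attaining the maximum in $\lambda_k$. Compute the $k$th Fourier coefficient of the right side of (S2), with $Z_i,Z_2$ in place of $\delta_i,\delta_2$. Add the independent Gaussian noise specified in the proof of Lemma 1, and divide by $e^{2\pi\mathrm ik\Delta_i}-1$. These numbers and their conjugates are the coefficients of a real trigonometric polynomial $y^K$ with mean zero.

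**Step 4: Multiscale filter.** For $K_l=2^lK_0$, estimate $\mathcal V_{K_0}h$ by $\mathcal V_{K_0}y^{K_0}$. For $1\le l\le l_n$ and $K=K_l$, estimate the block $f=(\mathcal V_K-\mathcal V_{K/2})h$ either by zero or by applying the filter below to $y=(\mathcal V_K-\mathcal V_{K/2})y^K$. Let $\hat h$ be the sum of these estimates. The choices, including the filter parameters $\sigma>0$ and $q\in\mathbb N$, are made in the proofs of Theorems 2 and 4.

*Operators.* Put $\omega=(\Delta_3,\dots,\Delta_J)$, and let $x_k\in[-1/2,1/2)^{J-2}$ represent $k\omega$ modulo one. Fix a smooth even function $\psi_0$ with values in $[0,1]$, equal to one for $|x|_\infty\le1/2$ and zero for $|x|_\infty\ge1$. Put $\psi(x)=\psi_0(x)-\psi_0(2x)$.

Let $T_1$ have multiplier $1-\psi_0(4x_k)$, and let $T_j$ have multiplier $\psi(2^jx_k)$ for $j\ge2$. These multipliers sum to one when $\lambda_k>0$. Among the frequencies $1\le|k|\le K$, the operator $T_j$ is supported on
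$$
\mathcal S_j=\{1\le|k|\le K:\ 2^{-j-2}\le\lambda_k\le2^{-j}\}.
$$
Let $\Pi_j$ be the projection on these frequencies.

For $j\ge2$, expanding $\psi(2^j\cdot)$ in a Fourier series gives
$$
T_jg(t)=\sum_{z\in\mathbb Z^{J-2}}t_j(z)\,g(t+z^\top\omega),\qquad t_j(z)=2^{-j(J-2)}\hat\psi(2^{-j}z).
$$
Since $\psi(0)=0$, $\sup\psi=1$ and the Fourier transform $\hat\psi$ decays rapidly,
$$
\sum_zt_j(z)=0,\qquad 1\le\sum_z|t_j(z)|\le C,\qquad \sum_z|z|\,|t_j(z)|\le C2^j. \tag{S3}
$$
Let $V_jg(t)$ be the average of $g(t+z^\top\omega)$ with weights proportional to $|t_j(z)|$. Let $P_jg(t)$ be its uniform average over $z\in\{0,\dots,2^{j+q}-1\}^{J-2}$. Finally, for $0\le v\le1$, put
$$
\Omega_v(x)=1-\Big(\frac2{2-v}\Big)^{1/2}\exp\Big\{-\frac{x^2}{2(2-v)}\Big\}.
$$
This function is 1-Lipschitz and bounded by one in absolute value. A Gaussian integral shows that $E\,\Omega_v\{x+N(0,v)\}=\Omega_0(x)=1-e^{-x^2/4}$.

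*Recursion.* Let $D$ be the largest $j$ with $N_j(K)\ge1$. Call $j\in\{2,\dots,D\}$ *good* if $\sigma_j(K)\le\sigma$ and $\sigma_{j+q}(K)\le\sigma$. At every other level $j\le D$, estimate $T_jf$ by $T_jy$.

For the good levels, divide $y$ and $f$ by $6C_0\sigma$, with $C_0$ from Lemma 1, and undo this scaling at the end. Treat each residue class modulo $2q$ separately, and list its good levels as $j_1<j_2<\cdots$. Starting from $g_1=0$ and the identity $U_1$, define, with $j=j_i$,
$$
y_i=T_j(U_iy+g_i),\qquad g_{i+1}=P_j\{V_jg_i+\gamma\,\Omega_{v_i}(y_i)\},\qquad U_{i+1}=P_jV_jU_i. \tag{S4}
$$
Here $\gamma\in(0,1/2]$ is the constant in (S7) below. The number $v_i$ is the known pointwise variance of $T_jU_i\zeta$, where $\zeta$ is the Gaussian part of $y$.

Let $\hat d_i$ be the pointwise soft thresholding of $y_i$ at $(2q)^{1/2}$ (Donoho and Johnstone, 1994). Estimate $T_jf$ by
$$U_i^{-1}\Pi_j(\hat d_i-T_jg_i).$$
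The output $\hat f$ is the sum of the estimates over all levels. The proof of Lemma 2 shows that $v_i\le1$ and that $U_i$ is invertible on $\mathcal S_j$.

**Step 5: Final estimates.** Set $\hat u=\hat h+\mathcal A\hat\delta_2$ on $[0,\ell]$, and $\hat u(t)=\hat u(t-\Delta_J)+\hat\delta_J(t-\Delta_J)$ for $t>\ell$. Put $\tilde Y=\tilde\eta_1+\varepsilon_1$. Let $\mathcal G$ be the class of functions $H(A)+\phi(W)$ allowed by (A3), again ignoring the centering.

On part $J+1$, with empirical mean $\mathbb P_n$, choose weights $w\in\mathbb R^p$, one per subject and with $\|w\|\le2S^2$, to minimize
$$
\|\mathbb P_nwX^\top-I\|+\sup_{g\in\mathcal G}\|\mathbb P_nw\,g\|. \tag{S5}
$$
Set $\hat\beta=\mathbb P_nw\tilde Y$. This is minimax balancing, as in Hirshberg and Wager (2021).

On part $J+2$, compute $\hat c=\mathbb P_n\{\tilde Y-\hat\beta^\top X-\tilde H(A)-\hat u(A)\}$. Let $\hat H$ be $\tilde H+\hat u+\hat c$ truncated to $[-\log S,\log S]$. Report $\hat\Lambda=e^{\hat H}$ and $\hat\phi=\tilde\phi+\tilde H(A)-\hat H(A)$.

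## Section S.2: Proofs of Theorems 1–4

Put $\mathcal D^2=\sum_i(\tilde\eta_i-\eta_i)^2$, a bounded function of $(X,W)$. The excess loss in Step 1 is bounded. Its mean is comparable to the squared $L_2$ error of the indices, and its variance is at most a constant times its mean. Bernstein's inequality and a union bound over the net therefore give $\|\mathcal D\|_2\le C\alpha_n$, except with probability $O(e^{-n^c})$.

By Chernoff's inequality, all bins in Step 2 are filled, except with probability of the same order. The reported estimators are bounded, so both exceptional events are negligible. In Lemmas 1–3 we condition on the pilot and the bin labels, outside these events. Since $s>1/2$, we can fix $\kappa\in(0,1/4]$ with $\alpha_n^4\le n^{-1-\kappa}$.

**Lemma 1.** *We have $E\|\hat\delta_i-\delta_i\|_2^2\lesssim n^{-2m/(2m+1)}$. Moreover, $y^K$ equals the $K$th Fourier partial sum of $h$ plus $\zeta+\zeta'$. The coefficients $\zeta_k$, $1\le k\le K$, are independent centered circular complex normal variables with known variances, and*
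$$
E|\zeta_k|^2\le\frac{C_0^2}{n\lambda_k^2},\qquad E\|\zeta'\|_2^2\le Cn^{-\kappa}\sum_j\sigma_j^2(K). \tag{S6}
$$

**Proof.** Taylor expansion gives
$$E(\varepsilon_i-\varepsilon_1\mid X,W)=\delta_i(A)+O(\mathcal D^2),$$
and this conditional mean is also $O(\mathcal D)$. Let $\mu$ be the step function of its bin means. Since $\delta_i$ is Lipschitz, (A2) gives $\|\mu-\delta_i\|_1\lesssim Q^{-1}+\alpha_n^2$ and $\|\mu\|_1\lesssim\alpha_n$.

The signs $\mathsf s$ are independent with means $\mu/B_0$. Couple each with a fair sign $\mathsf s_0$, independently across subjects and of the $\mathsf g$'s, so that $P(\mathsf s\ne\mathsf s_0)=|\mu|/(2B_0)$. Then $|\mathsf g|\mathsf s_0$ is exactly standard normal. The variable $B_0(\pi/2)^{1/2}|\mathsf g|(\mathsf s-\mathsf s_0)$ has mean $\mu$ and variance $O(|\mu|)$.

Thus $Z_i=\delta_i+\Xi_i+\Xi_i'$, where the heights of the step functions $\Xi_i$ are independent $N\{0,\pi B_0^2/(2n_0)\}$ variables. For any bounded function $g$,
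$$
\operatorname{var}\int g\,\Xi_i\lesssim\frac{\|g\|_2^2}n,\qquad E\Big|\int g\,\Xi_i'\Big|^2\lesssim\|g\|_\infty^2\Big(Q^{-2}+\alpha_n^4+\frac{\alpha_n}n\Big)\lesssim\|g\|_\infty^2\,n^{-1-\kappa}.
$$

The piecewise polynomials of Step 2 have a uniformly bounded orthonormal basis: repeat a Legendre polynomial on every cell and multiply by a Walsh function. Each coefficient of $\delta_i$ is therefore estimated with mean squared error $O(1/n)$. The approximation error is $O(n^{-m/(2m+1)})$, which proves the first claim.

The adjoint of $\mathcal A$ is bounded on both $L_2$ and $L_\infty$. Hence, before the division in Step 3, each Fourier coefficient has a remainder with second moment $O(n^{-1-\kappa})$. By orthogonality of the trigonometric system, the real and imaginary parts of the Gaussian errors have a known covariance matrix $M\preceq(C/n)I$. The noise added in Step 3 is taken to have covariance $(C/n)I-M$. Now (S6) follows from
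$$|e^{2\pi\mathrm ik\Delta_i}-1|\ge4\lambda_k\qquad\text{and}\qquad\sum_{k\le K}\frac1{n\lambda_k^2}\asymp\sum_j\sigma_j^2(K).\qquad\square$$

The next lemma is the main step. It applies to the blocks of Step 4, because multipliers in $[0,1]$ preserve the properties in Lemma 1.

**Lemma 2.** *Let $f$ be a real trigonometric polynomial of degree at most $K$, with mean zero and $\|f\|_\infty\le B$. Let $y=f+\zeta+\zeta'$, with $\zeta,\zeta'$ as in Lemma 1. Suppose that $\sigma_j=\sigma_j(K)\le1$ for all $j$. There is a constant $q_0$ such that, for all $\sigma>0$ and $q\ge q_0$,*
$$
E\|\hat f-f\|_2^2\lesssim q^2\big(\sigma B+\sigma^2+2^{-q}\sigma^2\log n\big)+\sum_{j:\,\sigma_j>\sigma}\sigma_j^2 .
$$

**Proof.** The assumption gives $2^D\le\sqrt n$. We take $\zeta'=0$ until the last part of the proof. The error at level $j$ has its frequencies in $\mathcal S_j$, and each frequency lies in at most three of these sets. It therefore suffices to add the mean squared errors of the levels.

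*Levels that are not good.* By (S6), $E\|T_j\zeta\|_2^2\le32C_0^2\sigma_j^2$. If $j\ge2$ is not good, then either $\sigma_j>\sigma$ or $\sigma_j\le\sigma<\sigma_{j+q}$. These levels and level 1 thus contribute $O(\sigma^2+\sum_{\sigma_j>\sigma}\sigma_j^2)$.

*A strengthened Jensen inequality.* Let $Z$ be a bounded random variable and put $x=E|Z-EZ|$. We have $e^z-1-z\ge e^{-|z|}-1+|z|$, and the right side is convex in $|z|$. Hence
$$\log Ee^{Z-EZ}\ge\log(e^{-x}+x)\ge c\min(x^2,1).$$
Take $Z=g(t+z^\top\omega)$, with $z$ drawn from the weights of $V_j$. By (S3), $|T_jg(t)|\le Cx$. Since $\Omega_0(x)\le\min(x^2,1)$, there is a constant $\gamma\in(0,1/2]$ such that
$$
\exp\{V_jg+\gamma\,\Omega_0(T_jg)\}\le V_je^g \tag{S7}
$$
pointwise, for every bounded $g$ and every $j\ge2$.

*The recursion.* Fix a residue class and work in the rescaled units, so that $\|f\|_\infty\lesssim B/\sigma$. With $j=j_i$, put
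$$f_i=U_if+g_i,\qquad d_i=T_jf_i,\qquad \zeta^{(i)}=T_jU_i\zeta.$$
Then $y_i=d_i+\zeta^{(i)}$. The process $\zeta^{(i)}$ is stationary Gaussian. Its variance satisfies $v_i\le1$, because $U_i$ is an average of translations and $j$ is good.

For $q\ge2$, the sets $\mathcal S_{j_i}$ are disjoint. Thus $\zeta^{(i)}$ is independent of $\zeta^{(1)},\dots,\zeta^{(i-1)}$, which determine $f_i$. By (S4),
$$
f_{i+1}=P_j\{V_jf_i+\gamma\,\Omega_0(d_i)\}+\gamma\nu_i,\qquad \nu_i=P_j\{\Omega_{v_i}(y_i)-\Omega_0(d_i)\}. \tag{S8}
$$
Given the past, $\nu_i(t)$ has mean zero, and $|\nu_i(t)|\le2$.

*The variance of $\nu_i$.* Write the covariance function of $\zeta^{(i)}$ as $\Gamma(t)=\sum_kw_ke^{2\pi\mathrm ikt}$. Then $w_k\ge0$, $\sum_kw_k\le1$ and $\max_kw_k\lesssim4^j/(n\sigma^2)$.

For jointly normal $Z,Z'$ and smooth 1-Lipschitz functions $g,g'$, Gaussian interpolation gives $|\operatorname{cov}\{g(Z),g'(Z')\}|\le|\operatorname{cov}(Z,Z')|$. Let $z,z'$ range over the box defining $P_j$, and let $\hat P_j$ be the multiplier of $P_j$. By the Cauchy–Schwarz inequality, the conditional variance satisfies
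$$
\{\operatorname{var}\nu_i(t)\}^2\le\operatorname{ave}_{z,z'}\Gamma^2\{(z-z')^\top\omega\}=\sum_{k,k'}w_kw_{k'}|\hat P_j(k-k')|^2\lesssim\frac{4^j}{n\sigma^2}\sum_{|k|\le2K}|\hat P_j(k)|^2 .
$$

Partition the torus into cubes of side $2^{-j-q}$. Among any $K+1$ consecutive integers $k$, at most $1+N_{j+q}(K)$ have $x_k$ in a given cube, as is seen by subtracting the smallest. Also,
$$|\hat P_j(k)|^2\le\prod_l\min\{1,(2^{j+q}|x_{k,l}|)^{-2}\},$$
and the suprema of this bound over the cubes have a bounded sum. Therefore $\sum_{|k|\le2K}|\hat P_j(k)|^2\lesssim1+N_{j+q}(K)$. Since $\sigma_{j+q}\le\sigma$,
$$
\operatorname{var}\nu_i(t)\le b_i:=C\{2^{j_i}/(\sqrt n\,\sigma)+2^{-q}\}.
$$
Good levels satisfy $2^j/\sqrt n\le\sigma_j\le\sigma$. Summing a geometric series gives $\sum_ib_i\lesssim1+2^{-q}D$.

*The total oscillation.* By (S8), Jensen's inequality for $P_j$ and (S7),
$$e^{f_{i+1}}\le e^{\gamma\nu_i}P_jV_je^{f_i}.$$
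Since $|\gamma\nu_i|\le1$, the conditional mean of $e^{\gamma\nu_i(t)}$ is at most $1+b_i$. Both averaging operators preserve integrals over a period, so
$$E\int e^{f_{i+1}}\le(1+b_i)\,E\int e^{f_i}.$$
On the other hand, (S8) gives $E\int f_{i+1}=E\int f_i+\gamma E\int\Omega_0(d_i)$, and $\int f_1=0$. If $f_*$ is the last iterate, Jensen's inequality yields
$$
\gamma\sum_iE\int\Omega_0(d_i)=E\int f_*\le\log E\int e^{f_*}\lesssim B/\sigma+1+2^{-q}D. \tag{S9}
$$

*Thresholding.* Soft thresholding of $x+Z$ has error at most $|x|+\{|Z|-(2q)^{1/2}\}_+$, and also at most $(2q)^{1/2}+|Z|$. For $Z\sim N(0,v_i)$, its mean squared error is therefore $O\{q\,\Omega_0(x)+e^{-q}\}$.

By (S3), the multiplier of $U_i$ on $\mathcal S_{j_i}$ differs from one by at most
$$C\sum_{i'<i}2^{j_{i'}+q-j_i}\le C2^{-q}\le1/2,$$
provided $q_0$ is large. Since $U_iT_jf=\Pi_j(d_i-T_jg_i)$, the error at level $j_i$ is $U_i^{-1}\Pi_j(\hat d_i-d_i)$. Its norm is at most $2\|\hat d_i-d_i\|_2$. Apply (S9), sum over the $2q$ residue classes and undo the scaling. This proves the bound when $\zeta'=0$.

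*The remainder.* Now add $\zeta'$ to $y$, and let $x_i$ be the $L_2$ norm of the resulting change in $g_i$. The linear operators in (S4) are $L_2$ contractions, and $\Omega_{v_i}$ is 1-Lipschitz. Hence $x_{i+1}\le2x_i+\|\zeta'\|_2$, which gives $x_i+\|\zeta'\|_2\le2^{i-1}\|\zeta'\|_2$.

Soft thresholding is also 1-Lipschitz, and $i-1\le D/(2q)$. Thus $\hat f$ changes by at most $4D\,2^{D/(2q)}\|\zeta'\|_2$. This bound is pathwise, so $\zeta'$ may depend on $\zeta$. For $q\ge1/\kappa$, (S6) bounds its mean square by
$$
CD^2n^{-\kappa/2}\Big(D\sigma^2+\sum_{\sigma_j>\sigma}\sigma_j^2\Big)\lesssim\sigma^2+\sum_{\sigma_j>\sigma}\sigma_j^2.\qquad\square
$$

**Lemma 3.** *Suppose that $E\|\hat h-h\|_2^2\lesssim\epsilon^2$ with $\epsilon\gtrsim n^{-m/(2m+1)}$. Then the mean squared errors of $\hat\beta$, $\hat\Lambda$ and $\hat\phi$ are $O(n^{-1})$, $O(\epsilon^2)$ and $O(\alpha_n^2+\epsilon^2)$, respectively.*

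**Proof.** Lemma 1 gives $E\|\hat u-(u-c_0)\|_2^2\lesssim\epsilon^2$.

The weights $w=\Sigma^{-1}\{X-E(X\mid W)\}$ are admissible in (S5), and they satisfy $EwX^\top=I$ and $Ewg=0$. The bounded class $\mathcal G$ has a finite uniform entropy integral because $s>1/2$. By the maximal inequality for such classes (van der Vaart and Wellner, 1996, Theorem 2.14.1), the minimum of (S5) has mean square $O(1/n)$.

The minimizing weights depend only on the covariates. Moreover, $E(\tilde Y\mid X,W)=\eta_1+O(\mathcal D^2)$ and $E(\mathbb P_n\mathcal D^2)^2\lesssim1/n$. These facts give the bound for $\hat\beta$.

Next,
$$
\hat c-c_0=\mathbb P_n(\tilde Y-\eta_1)+\mathbb P_n\phi+(\beta-\hat\beta)^\top\mathbb P_nX+\mathbb P_n(u-c_0-\hat u)(A).
$$
Each term has mean square $O(\epsilon^2)$, since $E\phi(W)=0$. The bounds for $\hat H$ and $\hat\Lambda$ follow.

Finally, taking the conditional variance of $\tilde\eta_1-\eta_1$ given $W$ and using (A2) shows that $\|\tilde\beta-\beta\|\lesssim\alpha_n$. Thus $\tilde H(A)+\tilde\phi$ is within $O(\alpha_n)$ of $H(A)+\phi$ in $L_2$, which gives the bound for $\hat\phi$. $\square$

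**Proof of Theorem 1.** Choose $c_1>0$ so that $\|h\|_{C^m}\le c_1$ implies that $\theta_h\in\Theta$ and that all cell probabilities are bounded away from zero. Write $c_k(t)=\cos2\pi kt$ and $\vartheta_k=2\int_0^1hc_k$.

By (2), $h$ equals $\log\{\Lambda(t)/t\}$ up to a constant. It also equals $-E\{\phi(W)\mid A=t\}$ up to a constant. Apply these maps to $\hat\Lambda$, truncated to $[1/S,S]$, or to $\hat\phi$, and take cosine coefficients on $[a,a+1]$. By Bessel's inequality, we obtain estimators with $\sum_k(\hat\vartheta_k-\vartheta_k)^2$ at most a constant times the squared loss.

Fix $K$. In (3), it suffices to consider sequences supported on a finite index set. The maximum is then attained at a vertex, where at most one coordinate lies outside $\{0,\sigma_j\}$. Losing a factor of two, we may assume that the support $\mathcal J$ is a single level, or that $a_j=\sigma_j$ throughout $\mathcal J$.

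For $j\in\mathcal J$, let $\mathcal B_j=\{1\le k\le K:\lambda_k\le2^{-j}\}$. With independent standard normal variables $g_{jk},g'_{jk}$, define
$$
\mathcal Z_j(t)=N_j^{-1/2}\sum_{k\in\mathcal B_j}(g_{jk}\cos2\pi kt+g'_{jk}\sin2\pi kt),\qquad h=c\,\mathcal V_{2K}\sum_{j\in\mathcal J}a_j\sin\mathcal Z_j .
$$
By (S1) and $\sum_ja_j\le K^{-m}$, every realization satisfies $\|h\|_{C^m}\le c_1$ if $c$ is small.

The derivative of $h$ with respect to $g_{jk}$ is $\dot h=ca_jN_j^{-1/2}\mathcal V_{2K}(c_k\cos\mathcal Z_j)$. Since $\mathcal Z_j(t)$ is standard normal,
$$
E\,\partial\vartheta_k/\partial g_{jk}=c\,e^{-1/2}a_jN_j^{-1/2}.
$$
The Fisher information of the sample for $g_{jk}$ satisfies
$$\mathcal I\lesssim n\sum_i\|\dot h(\cdot+\Delta_i)-\dot h\|_2^2.$$
The increment of $c_k\cos\mathcal Z_j$ over $\Delta_i$ is at most $2\pi2^{-j}+|\mathcal Z_j(t+\Delta_i)-\mathcal Z_j(t)|$ in absolute value, and this has mean square $O(4^{-j})$. Hence $E\mathcal I\lesssim n4^{-j}a_j^2/N_j\le1$.

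We now use the van Trees inequality (Gill and Levit, 1995). For a standard normal coordinate, it states that
$$E(\hat\vartheta_k-\vartheta_k)^2\ge\frac{(E\,\partial\vartheta_k/\partial g_{jk})^2}{1+E\mathcal I},$$
where the expectations also average over the other coordinates. The underlying integration by parts is valid because the cell probabilities are bounded below, and they and $\vartheta_k$ have bounded continuous derivatives. It follows that
$$
E(\hat\vartheta_k-\vartheta_k)^2\gtrsim\max_{j\in\mathcal J:\,k\in\mathcal B_j}\frac{a_j^2}{N_j}\ge\frac34\sum_{j\in\mathcal J:\,k\in\mathcal B_j}\frac{a_j^2}{N_j}.
$$
The last step holds because either there is at most one term or the terms equal $4^j/n$. Summing over $k$ bounds the Bayes risk below by a multiple of $\sum_ja_j^2$. Taking suprema completes the proof. $\square$

**Proof of Theorem 2.** Let $K_0$ be the largest power of two with $\sum_j\sigma_j(K_0)\le K_0^{-m}$. If there is none, take $K_0=1$; then $\mathcal V_{K_0}h=0$ needs no estimation. Otherwise, Lemma 1 and (3) bound the mean squared error for $\mathcal V_{K_0}h$ by $C\sum_j\sigma_j^2(K_0)\le Cr_n^2$.

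At $K=2K_0$ we have $\sum_j\sigma_j>K^{-m}$. If some $\sigma_j\ge K^{-m}$, then $r_n\ge K^{-m}$. If not, at most $\log_2n$ of the $\sigma_j$ are nonzero, and some feasible sequence has sum $K^{-m}$. In both cases, $r_n^2\gtrsim K_0^{-2m}/\log n$. With $l_n=\lceil\log_2\log n\rceil$, (S1) therefore gives $\|h-\mathcal V_{K_{l_n}}h\|_\infty\lesssim r_n$.

Consider a block with $K=K_l$, and put $B=K^{-m}$. By (S1), its sup-norm is $O(B)$. If $r_n\ge B/4$, estimate it by zero.

Otherwise, $\min(\sigma_j,B)\le r_n$ implies that every $\sigma_j<B/4$. Put $\sigma=2r_n^2/B$. We claim that $\sum_{\sigma_j>\sigma}\sigma_j\le B$. If not, some of these $\sigma_j$ would have a sum in $[3B/4,B]$, and (3) would give $r_n^2\ge3\sigma B/4>r_n^2$. The claim and (3) show that $\sum_{\sigma_j>\sigma}\sigma_j^2\le r_n^2$.

Lemma 2 with $q=\max(q_0,l_n)$ now bounds the root mean squared error of the block by $Cr_n\log\log n$. Sum over the $l_n$ blocks and apply Lemma 3. $\square$

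**Proof of Theorem 3.** Fix $K$ and put $\epsilon=c\min\{K^{-m},(\sum_j\sigma_j^2)^{1/2}\}$, with $c$ small. The parameters $\theta_0$ and $\theta_{\epsilon c_k}$, $k\le K$, belong to the stated set. Let $\hat\vartheta_k$ be the cosine coefficients of $\hat H(t)-\log t$ on $[a,a+1]$.

If the maximal mean squared error exceeds $\epsilon^2/32$, the required bound holds for this $K$. Otherwise, the bias of each $\hat\vartheta_k$ is at most $\epsilon/4$. Its means under $\theta_{\epsilon c_k}$ and $\theta_0$ then differ by at least $\epsilon/2$.

Given the covariates, $\hat\vartheta_k$ is a sum of $n$ independent terms. For each subject, the chi-squared divergence between the two laws is $O(\epsilon^2\lambda_k^2)$. Apply the Cauchy–Schwarz inequality to each term and then to the sum. This gives
$$
\epsilon/2\le C\epsilon\lambda_k\big(nE_{\theta_0}\hat\vartheta_k^2\big)^{1/2}.
$$
Thus $\lambda_k>0$ and $E_{\theta_0}\hat\vartheta_k^2\gtrsim(n\lambda_k^2)^{-1}$. Summing over $k\le K$ shows that the mean squared error at $\theta_0$ is at least a multiple of $\sum_j\sigma_j^2$. Take the supremum over $K$. $\square$

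**Proof of Theorem 4.** Note that $\rho_n^2\asymp K_n\log n/n\asymp K_n^{-2m}/\log n$.

(i) Partition the two-dimensional torus into $4^j$ squares of side $2^{-j}$. One square contains at least $\lfloor K/4^j\rfloor+1$ of the points $x_0,\dots,x_K$. Subtracting the smallest index gives $N_j(K)\ge\lfloor K/4^j\rfloor$. Hence $\sigma_j^2(K)\ge K/(2n)$ whenever $4^j\le K$.

For $K=K_n$, the sequence $a_j=c(K_n/n)^{1/2}$, $j\le\log_4K_n$, is feasible in (3). So $r_n\gtrsim\rho_n$, and Theorem 1 applies. Taking $K\asymp(n/\log n)^{1/(2m+1)}$ in (4) gives
$$\bar r_n\gtrsim(\log n/n)^{m/(2m+1)}=\rho_n(\log n)^{1/(4m+2)}.$$

(ii) In Step 4, take $K_0=K_n$ and $l_n=\lceil(2m)^{-1}\log_2\log n\rceil$. By (S1), the omitted tail is $O(\rho_n)$.

By (5), the points $x_0,\dots,x_{K_l}$ are separated by $\lambda_*=\tau2^{-l}K_n^{-1/2}$. If $2^{-j}<\lambda_*$, then $N_j(K_l)=0$. Otherwise, a packing argument gives $N_j(K_l)\le9\cdot4^{-j}/\lambda_*^2$. Thus, for all $j$ and all $l\le l_n$,
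$$
\sigma_j(K_l)\le\sigma^{(l)}:=3\tau^{-1}2^l(K_n/n)^{1/2}\le1 .
$$
Only $O(\log n)$ levels are nonempty. By Lemma 1, the mean squared error for $\mathcal V_{K_0}h$ is therefore $O(K_n\log n/n)=O(\rho_n^2)$.

For block $l$, apply Lemma 2 with $\sigma=\sigma^{(l)}$, $B=CK_l^{-m}$ and $q=q_0+3l$. No level has $\sigma_j>\sigma$. Since $m\ge2$ and $16^l\lesssim\log n$,
$$
\sigma B\lesssim2^{-l(m-1)}\rho_n^2,\qquad \sigma^2\lesssim\frac{4^l\rho_n^2}{\log n}\lesssim4^{-l}\rho_n^2,\qquad 2^{-q}\sigma^2\log n\lesssim2^{-l}\rho_n^2 .
$$
The root mean squared error of the block is thus $O\{(q_0+3l)2^{-l/2}\rho_n\}$. These bounds are summable in $l$, so $E\|\hat h-h\|_2^2\lesssim\rho_n^2$.

Lemma 3 and part (i) give $\mathcal R_n(\Lambda)\asymp\rho_n$. If $s=m$, then $\alpha_n\le\rho_n$, and they also give the claims for $\phi$ and $\theta$. $\square$
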